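# Limits of Rewriting Range Consistent Answers with Non-Associative Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that violates its primary keys has many repairs, and the greatest lower bound (glb) of an aggregation query is its least value over them. We study self-join-free conjunctive queries with an acyclic attack graph. Amezian El Khalfioui and Wijsen showed that their glb is expressible in first-order aggregate logic whenever the aggregate operator is monotone and associative. We show that associativity cannot be dropped. Our inexpressibility results need no complexity assumption, and apply to queries in which each numerical variable occurs once, outside the keys. Such a query allows rewriting for every monotone operator if and only if it avoids a pattern of two atoms, called a *tangle*. For monotone operators that are also homogeneous, we classify every combination of an operator and such a query. Finally, with no restriction on numerical variables, we prove that the glb is either computable in polynomial time for every polynomial-time monotone operator, or NP-hard for one fixed such operator.

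## 1 Introduction

Consistent query answering [4] evaluates a query on all *repairs* of an inconsistent database. Under primary keys, a repair keeps one fact from every *block*, that is, from every maximal set of facts with the same relation name and key value. For aggregation queries, one asks for the range of the answers over all repairs [5]. We consider queries

$$g() := \mathtt{AGG}(r)\leftarrow q,$$

where the *body* $q$ is a self-join-free conjunction of atoms and $r$ is a variable of $q$ that ranges over $\mathbb Q_{\ge0}$. The query applies an aggregate operator $\mathcal F$ to the multiset of the values that $r$ takes in the embeddings of $q$. The problem $\mathsf{GLB\text{-}CQA}(g())$ takes a database instance as input. Its output is $\bot$ if some repair has no embedding of $q$, and otherwise the least value of $g()$ on a repair.

Amezian El Khalfioui and Wijsen [2, Theorem 6.1] proved that this problem is expressible in the aggregate logic $\mathsf{AGGR}[\mathsf{FOL}]$ if the attack graph of $q$ is acyclic and $\mathcal F$ is monotone and associative. They asked for a classification of the acyclic queries whose operator lacks one of these properties [2, Section 8]. Their negative examples with acyclic attack graphs all use non-monotone operators. This leaves open whether associativity is needed at all.

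Two simple operators are monotone but not associative:

$$\mathcal F_{\mathtt{CS}}(X)=\max\Big(|X|,\ \sum_{x\in X}x\Big),\qquad \mathcal F_{\mathtt{REV}}(X)=\max_{x\in X}\ x\cdot\big|\{\!\{y\in X\mid y\ge x\}\!\}\big|.$$

The first is SQL's `GREATEST(COUNT(*), SUM(r))`. The second is the best revenue that a single price can earn from the bids in $X$. Consider the query

$$\mathtt{REV}(r)\leftarrow R(\underline x,y),\ S(\underline y,w),\ T(\underline{w,z},r),$$

in which keys are underlined, on the following instance.

| Relation | Facts |
|---|---|
| $R$ | $(a_1,b_1),\ (a_2,b_1)$ |
| $S$ | $(b_1,c_0),\ (b_1,c_1),\ (b_2,c_0),\ (b_2,c_1)$ |
| $T$ | $(c_0,e_1,1),\ (c_0,e_2,1),\ (c_1,e_1,2)$ |

Every repair yields $\{\!\{1,1,1,1\}\!\}$ or $\{\!\{2,2\}\!\}$, so the glb is $4$. Now replace $R(a_2,b_1)$ by $R(a_2,b_2)$. Each $R$-fact faces the same alternatives as before, but the two facts no longer share an $S$-block. Some repair yields $\{\!\{1,1,2\}\!\}$, and the glb drops to $3$. This effect needs a query that lets blocks be shared and an operator that gains from mixing alternatives. We now make both conditions precise, using standard notions recalled in Section 3.

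For an atom $G$, let $\mathrm{cl}(G)$ be the set of variables determined by its key under the key dependencies of $q$.

- An atom $G$ is **pivotal** if it attacks $r$ and attacks some variable outside $\mathrm{cl}(G)$.
- A **tangle** is a pair $(F,G)$ of atoms such that $G$ is pivotal, $F$ attacks $G$, and $\mathsf{Key}(F)\not\subseteq\mathrm{cl}(G)$. It is **wide** if $r\notin\mathrm{cl}(G)$.
- The body is **plain** if each numerical variable occurs exactly once, at a non-key position.

Write $kX$ for the union of $k$ copies of a multiset $X$. An operator has the **exchange property** if

$$\mathcal F(Z\uplus aY_0\uplus bY_1)\ \ge\ \min\big\{\mathcal F(Z\uplus(a+b)Y_0),\ \mathcal F(Z\uplus(a+b)Y_1)\big\}\tag{1}$$

for all multisets $Z$, all nonempty multisets $Y_0,Y_1$, and all integers $a,b\ge1$. It has the **weak exchange property** if (1) holds whenever each of $Y_0,Y_1$ is *uniform*, that is, consists of copies of one number. It is **homogeneous** if there is $d\in\mathbb N$ such that $\mathcal F(kX)=k^d\mathcal F(X)$ for all nonempty $X$ and all $k\ge1$. The operators MAX, SUM, COUNT, CS and REV are homogeneous.

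**Theorem 1.1 (Separation Theorem for Homogeneous Operators).** *Let $q$ be plain and self-join-free, with an acyclic attack graph. Let $\mathcal F$ be monotone and homogeneous. Then $\mathsf{GLB\text{-}CQA}(g())$ is expressible in $\mathsf{AGGR}[\mathsf{FOL}]$ if and only if at least one of the following holds:*

- *(i) $q$ has no tangle;*
- *(ii) $q$ has no wide tangle, and $\mathcal F$ has the weak exchange property;*
- *(iii) $\mathcal F$ has the exchange property.*

*If none of them holds and $\mathcal F$ is computable in polynomial time, then the problem is also NP-hard.*

The "if" direction needs neither plainness nor homogeneity, and case (iii) contains the rewriting theorem of [2]. For arbitrary monotone operators we obtain the following.

**Corollary 1.2.** *Let $q$ be plain and self-join-free, with an acyclic attack graph. If $q$ has no tangle, then the glb is expressible for every monotone operator. Otherwise it is expressible neither for CS nor for REV.*

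The logic admits every aggregate operator, which makes inexpressibility a strong statement. For the same reason, an expressible glb need not be efficiently computable. The boundary for efficient computation is different. Let $\mathrm{cl}(\emptyset)$ be the set of variables determined by the empty set.

**Theorem 1.3 (Complexity Dichotomy).** *Let $q$ be self-join-free, with an acyclic attack graph. If $\mathsf{Key}(G)\subseteq\mathrm{cl}(\emptyset)$ for every pivotal atom $G$, then the glb is computable in polynomial time for every monotone operator that is computable in polynomial time. Otherwise the glb is NP-hard for REV.*

Sections 2 and 3 cover related work and notation. Section 4 describes the minimal sets of embeddings by means of strategies. Section 5 illustrates the conditions above. Sections 6 and 7 contain the upper and lower bounds, and Section 8 concludes. The longer proofs are in the appendices.

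## 2 Related Work

Range semantics is due to Arenas et al. [5], who showed that the glb of COUNT-DISTINCT is NP-hard for a single atom. ConQuer [7] computes ranges for a restricted class of queries by rewriting, and its technique for counting was extended in [1]. Dixit and Kolaitis [6] use SAT solvers instead.

Attack graphs were introduced by Wijsen [14]. Koutris and Wijsen [12] showed that their acyclicity characterizes first-order rewritability for self-join-free Boolean conjunctive queries.

The closest work is [2]. Its authors later showed that least upper bounds of SUM-queries are expressible exactly for $\kappa$-acyclic bodies [3], with a positive side that again covers monotone and associative operators. Kolaitis, Pardal, Virtema and Wijsen [11] obtained rewritings for acyclic attack graphs over positive semirings whose natural order is total. In those settings a partial aggregate is a single value from a total order. In ours, two partial multisets can be incomparable. We know of no earlier classification for monotone operators without associativity.

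Our valleys (Section 7.1) play the role of the descending chains of [2]. Senellart and Gnatenko [13] found that the NP-hardness claimed in [2] for bounded descending chains fails without control over the numbers used in the reduction. Our valleys therefore come with explicit size bounds.

We reuse several known ideas, with proofs included. The fact-swapping and frugality arguments come from [12]. The use of connected components to make shared choices agree comes from [2]. The indistinguishability argument is a bijective game in the sense of Hella [9], and is an instance of the locality of aggregate logic [10].

## 3 Preliminaries

**Queries and databases.** The domain contains $\mathbb Q_{\ge0}$ and infinitely many non-numerical constants. Some variables and columns are *numerical*, and take values only in $\mathbb Q_{\ge0}$. A numerical column of an atom holds a numerical variable or a number. Each relation name has one primary key. The variables of an atom $F$ form the set $\mathsf{vars}(F)$, and those at key positions form $\mathsf{Key}(F)$.

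We treat $q$ as a set of atoms with distinct relation names. An *embedding* of $q$ in an instance is a valuation $\theta$ such that $\theta(q)$ is contained in the instance. All complexity statements concern a fixed query.

**Attack graph.** Let $\mathcal K(q)$ contain the dependency $\mathsf{Key}(F)\to\mathsf{vars}(F)$ for each $F\in q$. We write $\mathrm{cl}(X)$ for the closure of $X$ under $\mathcal K(q)$, so that $\mathrm{cl}(F)=\mathrm{cl}(\mathsf{Key}(F))$. The closure of $\mathsf{Key}(F)$ under $\mathcal K(q\setminus\{F\})$ is denoted $F^+$.

Two variables are *adjacent* if they occur in a common atom. The set $A(F)$ of variables *attacked* by $F$ consists of those reachable from $\mathsf{vars}(F)\setminus F^+$ by a path, possibly of length zero, that avoids $F^+$. An atom *meets* a set of variables if it contains one of them. We write $F\rightsquigarrow G$, and say that $F$ attacks $G$, if $G\ne F$ and $G$ meets $A(F)$. These edges form the *attack graph*.

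From now on, the attack graph of $q$ is acyclic. Attacks and closures always refer to the whole of $q$.

**Aggregate operators.** An operator maps nonempty finite multisets over $\mathbb Q_{\ge0}$ to $\mathbb Q_{\ge0}$, and has a default value on the empty multiset. Write $X\preceq Y$ if some injection sends each occurrence in $X$ to an occurrence in $Y$ that is at least as large. This partial order is preserved by $\uplus$. For nonempty $X$, the operator $\mathcal F$ is required to satisfy $\mathcal F(X)\le\mathcal F(Y)$ whenever $X\preceq Y$ in order to be *monotone*, and $\mathcal F(X\uplus Y)=\mathcal F(\{\!\{\mathcal F(X)\}\!\}\uplus Y)$ in order to be *associative*.

**Aggregate logic.** As in [2, 10], $\mathsf{AGGR}[\mathsf{FOL}]$ extends first-order logic with terms $\mathsf{Aggr}_{\mathcal G}\,\vec y\,[v,\varphi]$, for every operator $\mathcal G$. Such a term applies $\mathcal G$ to the multiset of the values of $v$ over the tuples $\vec y$ that satisfy $\varphi$. Non-numerical constants can be compared only for equality.

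Fix an injective coding, by natural numbers, of all finite objects built from rationals using tuples, sets and multisets. Every unary function is an operator applied to a singleton. Two terms can be paired by mapping them injectively into disjoint ranges and aggregating over the two results. Hence every function of finitely many terms, or of a definable finite multiset of tuples of terms, is expressible. We call this *coding*.

## 4 Decompositions and Strategies

A *state* is a pair $(p,U)$ with $p\subseteq q$ and $U\subseteq\mathsf{vars}(p)$. The variables in $\mathsf{vars}(p)\setminus U$ are *open*. An atom of $p$ is a *top atom* if no atom of $p$ attacks it.

We fix a tree of states with root $(q,\emptyset)$. States with $p=\emptyset$ are leaves. Every other state is expanded by the first rule that applies.

- **Sum.** If an open variable $v$ is attacked by no atom of $p$, the child is $(p,U\cup\{v\})$.
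- **Product.** If $p$ splits into nonempty parts $p',p''$ that share no open variable, the children are $(p',U\cap\mathsf{vars}(p'))$ and $(p'',U\cap\mathsf{vars}(p''))$.
- **Choice.** Otherwise, pick a top atom $F$ and let $p'=p\setminus\{F\}$. The child is $(p',(U\cup\mathsf{vars}(F))\cap\mathsf{vars}(p'))$.

Each atom is picked at exactly one choice state.

**Lemma 4.1.** *Let $(p,U)$ be a state of the tree.*

1. *No open variable occurs in an atom outside $p$. For $H\in p$, all variables of $A(H)$ are open.*
2. *If it is a choice state with atom $F$, then $\mathsf{Key}(F)\subseteq U\subseteq\mathrm{cl}(F)$, and $\mathrm{cl}(T)=\mathrm{cl}(F)$ for every top atom $T$.*

Fix an instance $\mathbf{db}$. A *node* is a triple $n=(p,U,\alpha)$, where $(p,U)$ is a state of the tree and $\alpha$ is a valuation over $U$. For a repair $\rho$, let $E_\rho(n)$ be the set of embeddings of $p$ in $\rho$ that extend $\alpha$. The node is *certain* if $E_\rho(n)\neq\emptyset$ for every repair $\rho$. A certain node has the following children, all of which are certain.

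- At a sum node, the children are those extensions of $\alpha$ to $v$ that give certain nodes.
- At a product node, the children are the two restrictions of $\alpha$.
- At a choice node, $\alpha$ determines a block of $F$'s relation. By certainty, this block is nonempty, and each of its facts $f$ equals $\beta_f(F)$ for a unique extension $\beta_f$ of $\alpha$ to $U\cup\mathsf{vars}(F)$. The *$f$-child* is obtained by restricting $\beta_f$. It is certain because any repair can be made to contain $f$ without changing other relations.

A *strategy* $\sigma$ selects a fact $\sigma(n)$ from the block of each certain choice node $n$. Its *output* $\mathrm{Out}_\sigma(n)$ is a set of valuations, defined recursively:

- at a leaf, it contains only the empty valuation;
- at a sum node, it is the union of the children's outputs;
- at a product node, it contains all $\theta'\cup\theta''$ with one valuation from each child's output;
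- at a choice node with $\sigma(n)=f$, it contains all $\beta_f\cup\theta$ with $\theta$ in the output of the $f$-child.

A strategy is not required to select the same fact at two nodes with the same block. The next lemma shows that no such requirement is needed. It is a node-by-node counterpart of [2, Lemma 6.3].

**Lemma 4.2 (Strategy Lemma).** *Let $n$ be a certain node.*

1. *For every repair $\rho$, some strategy $\sigma$ satisfies $\mathrm{Out}_\sigma(n)\subseteq E_\rho(n)$.*
2. *For every strategy $\sigma$, there are repairs $\rho,\rho_0$ with $E_\rho(n)\subseteq\mathrm{Out}_\sigma(n)\subseteq E_{\rho_0}(n)$.*

In particular, outputs are nonempty, so every certain sum node has a child. It follows that certainty is first-order definable by recursion on the tree. A sum node needs one certain extension, and a product node needs two certain restrictions. A choice node needs a nonempty block in which every fact matches $\alpha(F)$ and gives a certain node.

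The glb is $\bot$ exactly when the root is not certain. In the upper bounds we therefore assume that the root is certain. If $r$ is open at $n$, let $\mathrm{bag}_\sigma(n)=\{\!\{\theta(r)\mid\theta\in\mathrm{Out}_\sigma(n)\}\!\}$. By Lemma 4.2, the glb for a monotone operator equals

$$\min_\sigma\ \mathcal F(\mathrm{bag}_\sigma(\mathrm{root})).\tag{2}$$

## 5 Exchange Properties and Tangles

### 5.1 Three Classes of Operators

**Proposition 5.1.** *Every monotone and associative operator has the exchange property.*

*Proof.* By symmetry, assume $\mathcal F(Y_0)\le\mathcal F(Y_1)$. On the left side of (1), replace each copy of $Y_1$ by the number $\mathcal F(Y_1)$, lower that number to $\mathcal F(Y_0)$, and expand it to $Y_0$. The first and last steps preserve the value, and the middle step does not increase it. ∎

**Example 5.2.** The argument on the left of (1) is a convex combination of the two arguments on the right. So exchange holds whenever each condition $\mathcal F(X)\ge c$ is a conjunction of linear inequalities in the multiplicities of $X$. This covers the $k$-th largest element (taken as $0$ if it does not exist) and the $h$-index. It also covers the sum of the $k$ largest elements, by the standard formula $\min_{t\ge0}\big(kt+\sum_{x\in X}\max(x-t,0)\big)$. For $k\ge2$, these three operators are monotone and not associative. ◁

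**Example 5.3.** REV and CS lack even the weak exchange property. Take $Z=\emptyset$, $a=b=1$ and $Y_1=\{\!\{2\}\!\}$. Take $Y_0=\{\!\{1,1\}\!\}$ for REV, and $Y_0=\{\!\{0,0\}\!\}$ for CS. In both cases, (1) would say $3\ge4$. ◁

**Example 5.4.** The two exchange properties differ, even for monotone homogeneous operators. Let $n_1,n_2,n_3$ count the elements of $X$ in $[0,1)$, $[1,2)$ and $[2,\infty)$. Put $x_i=i\,n_i$ and $L=x_1+x_2+x_3$, and define

$$\mathcal F(X)=\Phi(x)=25L^2+x_1x_2+x_2x_3+9x_1x_3.$$

Each partial derivative $\Phi_i$ lies in $[50L,59L]$. So $\Phi$ increases in each coordinate and in the directions $(-1,2,0)$ and $(0,-2,3)$. Hence $\mathcal F$ is monotone.

A violation of (1) by uniform multisets would give a line, varying at most two coordinates $i,k$, on which $\Phi$ has a strict minimum. At that point the direction of the line is proportional to $\Phi_ke_i-\Phi_ie_k$. The quadratic coefficient in this direction is at most
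$$25(\Phi_k-\Phi_i)^2-\Phi_i\Phi_k\le(2025-2500)L^2<0,$$
a contradiction. So weak exchange holds.

However, $\Phi(40,40,40)=377600$, whereas $\Phi(59,0,59)=\Phi(21,80,21)=379429$. Multisets $Y_0,Y_1$ with vectors $6\cdot(59,0,59)$ and $6\cdot(21,80,21)$ therefore violate (1). ◁

### 5.2 Four Kinds of Bodies

Pivotal atoms and tangles can be found in polynomial time in the size of $q$, by computing closures and reachability. The following plain bodies illustrate our theorems.

| Body | Structure | Glb for REV |
|---|---|---|
| $R(\underline x,y),S(\underline y,w),T(\underline w,r)$ | no pivotal atom | polynomial time, expressible |
| $R(\underline x,y),S(\underline{y,z},r)$ | $R$ is pivotal; no tangle | NP-hard, expressible |
| $R(\underline x,y),S(\underline y,w,r),T(\underline{w,z})$ | tangle $(R,S)$, not wide | NP-hard, inexpressible |
| $R(\underline x,y),S(\underline y,w),T(\underline{w,z},r)$ | wide tangle $(R,S)$ | NP-hard, inexpressible |

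For the operator of Example 5.4, the third body allows rewriting and the fourth does not.

## 6 Queries and Operators That Allow Rewriting

**Theorem 6.1.** *Let $q$ be self-join-free with an acyclic attack graph, and let $\mathcal F$ be monotone. If (i), (ii) or (iii) of Theorem 1.1 holds, then $\mathsf{GLB\text{-}CQA}(g())$ is expressible in $\mathsf{AGGR}[\mathsf{FOL}]$.*

**Theorem 6.2.** *Let $q$ be self-join-free with an acyclic attack graph, and let $\mathcal F$ be monotone and computable in polynomial time. If $\mathsf{Key}(G)\subseteq\mathrm{cl}(\emptyset)$ for every pivotal $G$, then $\mathsf{GLB\text{-}CQA}(g())$ is computable in polynomial time.*

### 6.1 Main Ideas of the Proofs

The rewriting works bottom-up and attaches a coded set of candidate multisets to each relevant choice node. A shared node may contribute different candidates to different parents. On the first instance of Section 1, this produces $\{\!\{1,1,2\}\!\}$, which no repair yields. We must show that such spurious candidates do not lower the minimum.

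Under (iii), two parents that disagree can be made to agree without increasing the value. Under (ii), a disagreement can only involve uniform multisets, so weak exchange is enough. Under (i), every node at which a disagreement is possible has a $\preceq$-least candidate, which all parents can adopt. These least candidates also give the algorithm of Theorem 6.2. The details are in Appendices D and E.

**Remark 6.3.** The proof of case (iii) uses monotonicity only for multiset inclusion. It therefore applies to COUNT-DISTINCT and SUM-DISTINCT, which satisfy (1) because mixing can only enlarge the set of values. In particular, the NP-hard COUNT-DISTINCT problem of [5] is expressible. Thus NP-hardness does not imply inexpressibility when all operators are admitted, contrary to an inference made in [2, Section 2].

## 7 Queries and Operators That Do Not Allow Rewriting

### 7.1 Aggregate Operators with Valleys

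**Definition 7.1 (Valley).** Let $0<t^*<N$ be integers. An *$(N,t^*)$-valley* of $\mathcal F$ is a triple $(Z,Y_0,Y_1)$ of multisets, with $Y_0,Y_1$ nonempty, such that
$$t\mapsto\mathcal F(Z\uplus(N-t)Y_0\uplus tY_1)$$
attains its minimum over $\{0,\dots,N\}$ only at $t^*$. ◁

For a monotone homogeneous operator, a single violation of (1) yields small valleys of every shape.

**Lemma 7.2 (Valley Lemma).** *Let $\mathcal F$ be monotone and homogeneous, without the exchange property. There are a finite set $\Sigma$ of numbers and a constant $c_0$ such that, for all $0<t^*<N$, some $(N,t^*)$-valley consists of multisets over $\Sigma$ of size at most $c_0N^3$. If $\mathcal F$ lacks the weak exchange property, then $Y_0$ and $Y_1$ can be taken uniform.*

### 7.2 Bodies with Tangles

**Definition 7.3 (Service system).** A *service system* has finitely many *clients* and *servers*, with at least one client. Each client has a nonempty set of admissible servers. Each server $j$ has a nonempty finite list of nonempty multisets $Y_{j,o}$, called its *offers*. An *outcome* picks an admissible server $j(i)$ for each client $i$, and an offer $o(j)$ for each server $j$. It yields the multiset $\biguplus_iY_{j(i),o(j(i))}$. ◁

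**Lemma 7.4 (Simulation Lemma).** *Let $q$ be plain and have a tangle. Consider a service system whose offers are all uniform, or any service system if the tangle is wide. One can construct in polynomial time an instance whose repairs yield exactly the multisets of the system's outcomes.*

**Theorem 7.5.** *Let $q$ be plain and self-join-free, with an acyclic attack graph, and let $\mathcal F$ be monotone and homogeneous. Suppose that $q$ has a wide tangle and $\mathcal F$ lacks the exchange property, or that $q$ has a tangle and $\mathcal F$ lacks the weak exchange property. Then $\mathsf{GLB\text{-}CQA}(g())$ is not expressible in $\mathsf{AGGR}[\mathsf{FOL}]$. If $\mathcal F$ is computable in polynomial time, the problem is NP-hard.*

*Proof.* Let $(V,E)$ be a graph, and let $0<k<|V|$. Put
$$W=|E|+1,\qquad N=W|V|+|E|,\qquad t^*=Wk+|E|.$$
Take an $(N,t^*)$-valley $(Z,Y_0,Y_1)$ from Lemma 7.2, with uniform $Y_0,Y_1$ in the second case of the theorem. Build a service system as follows.

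- Each vertex is a server with offers $Y_0$ and $Y_1$. It has $W$ clients that admit only this server.
- Each edge is a client that admits its two endpoints.
- Each occurrence of a number $x$ in $Z$ gives a client with a server of its own, whose only offer is $\{\!\{x\}\!\}$.

In an outcome, let $S$ be the set of vertices that offer $Y_1$, and let $e$ be the number of edges that pick an endpoint in $S$. The outcome yields $Z\uplus(N-t)Y_0\uplus tY_1$, where $t=W|S|+e$. Since $e<W$, we have $t=t^*$ exactly when $|S|=k$ and $e=|E|$. Hence, on the instance of Lemma 7.4, the glb equals the minimum of the valley if and only if the graph has a vertex cover of size $k$.

If $\mathcal F$ is computable in polynomial time, a suitable valley can be found by testing the polynomially many triples allowed by Lemma 7.2. This gives a reduction from the NP-hard problem VERTEX COVER [8].

For inexpressibility, let $k\geq3$ be odd. One cycle of length $2k$ has a vertex cover of size $k$, whereas two disjoint cycles of length $k$ do not. Both graphs give the same $N$ and $t^*$, so we use the same valley for both. The resulting instances have different glbs. By Lemma H.1, any fixed term takes the same value on them when $k$ is large enough. ∎

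Theorems 6.1 and 7.5 prove Theorem 1.1. Together with Example 5.3, they prove Corollary 1.2.

### 7.3 Hardness from a Single Pivotal Atom

The next result needs neither a tangle nor plainness. With Theorem 6.2, it proves Theorem 1.3.

**Theorem 7.6.** *Let $q$ be self-join-free with an acyclic attack graph. If some pivotal atom $G$ has $\mathsf{Key}(G)\not\subseteq\mathrm{cl}(\emptyset)$, then it is NP-hard to decide whether the glb of $\mathtt{REV}(r)\leftarrow q$ is at most $1$.*

### 7.4 Plainness and Homogeneity

Neither hypothesis can simply be removed from Theorem 7.5. If all variables are numerical, a term can code all relevant facts of the instance, and the glb is expressible for every operator.

For homogeneity, let $\mathcal F(X)=0$ if $X\preceq\{\!\{1,1,2\}\!\}$, and $\mathcal F(X)=1$ otherwise. This monotone operator lacks weak exchange. By (2), the glb is $0$ exactly when some strategy has an output of at most three valuations with suitable values. A formula can guess the at most $3|q|$ pairwise consistent facts that these valuations use. It then follows the facts down from the root, checks that they supply a selection at every choice node reached, and checks the resulting output. So this glb is expressible for every acyclic body.

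## 8 Summary and Open Questions

Monotonicity alone does not suffice for the rewriting theorem of [2]: the theorem fails for a three-atom query with the maximum of COUNT and SUM. Among plain self-join-free bodies with acyclic attack graphs, associativity can be dropped exactly when there is no tangle. For all acyclic self-join-free bodies, it can be replaced by the exchange property, and among monotone homogeneous operators no weaker condition suffices. This answers the classification question of [2, Section 8] for plain bodies and monotone homogeneous operators.

Two questions remain. The first is to classify individual monotone operators that are not homogeneous. Section 7.4 shows that some violations of (1) are then harmless. The second is to determine the computational complexity for each individual operator. Theorem 1.3 identifies the bodies that are easy for all polynomial-time monotone operators, but a particular operator can be easy on more bodies, as SUM is.

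## A Helping Lemma

The following properties of acyclic attack graphs are essentially those of [1, 12].

**Lemma A.1.** *Let $F$ and $G$ be distinct atoms.*

1. *If $H=F$ or $F\rightsquigarrow H$, then $\mathsf{vars}(H)\subseteq A(F)\cup F^+$. If $F\rightsquigarrow H$, then $\mathsf{Key}(H)\cap A(F)\ne\emptyset$.*
2. *If $F\rightsquigarrow G$, then $A(G)\subseteq A(F)$.*
3. *If $F$ and $G$ attack a common atom and neither attacks the other, then $\mathrm{cl}(F)=\mathrm{cl}(G)$.*

*Proof.* (1) The inclusion follows from the definition of $A(F)$. If $F\rightsquigarrow H$ and $\mathsf{Key}(H)$ avoided $A(F)$, then $\mathsf{Key}(H)\subseteq F^+$. This gives $\mathsf{vars}(H)\subseteq F^+$, a contradiction.

For the other items, we first show:

(†) If $G\not\rightsquigarrow F$ and $\mathsf{Key}(G)\not\subseteq F^+$, then $F^+\cap A(G)=\emptyset$.

Indeed, the derivation of $F^+$ starts outside $A(G)$ and never uses the dependency of $G$. By (1), no other dependency leads into $A(G)$ from outside.

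(2) By acyclicity and (1), statement (†) applies. Every path witnessing an attack by $G$ thus avoids $F^+$. It starts in $G$, which meets $A(F)$, so it lies in $A(F)$.

(3) Suppose that $\mathsf{Key}(G)\not\subseteq F^+$. By (†), the connected set $A(G)$ avoids $F^+$. Some atom meets both $A(G)$ and $A(F)$, so $A(G)\subseteq A(F)$. Since $A(G)$ contains a variable of $G$, we get $F\rightsquigarrow G$, a contradiction. Hence $\mathsf{Key}(G)\subseteq\mathrm{cl}(F)$, and the claim follows by symmetry. ∎

By (2) and acyclicity, every atom of a set $p\subseteq q$ is a top atom or is attacked by one. Likewise, every variable attacked by an atom of $p$ is attacked by a top atom.

## B Proof of Lemma 4.1

(1) Both properties hold at the root, and each rule preserves the first. The sum and choice rules close only variables that no remaining atom attacks, so they preserve the second. For the product rule, a path witnessing an attack by $H\in p'$ starts in $H$ and consists of open variables. It therefore stays within $p'$.

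(2) At a choice state, every open variable is attacked by an atom of $p$. No atom of $p$ attacks a variable of $\mathsf{Key}(F)$. Hence $\mathsf{Key}(F)\subseteq U$.

The *region* of a top atom $T$ consists of $T$ and the atoms it attacks. The regions cover $p$. If two distinct regions overlap, their top atoms have the same closure by Lemma A.1(3). All atoms containing a given open variable lie in one region, namely that of a top atom attacking the variable. Since the product rule does not apply, the regions are connected by overlaps. So all top atoms have closure $\mathrm{cl}(F)$.

Finally, let $u\in U$. It occurs in the region of some $T$, and $u\notin A(T)$ by (1). Lemma A.1(1) gives $u\in T^+\subseteq\mathrm{cl}(F)$. ∎

## C Proof of Lemma 4.2

We use a helping lemma whose second item adapts [12, Lemma B.1]. An embedding *uses* the facts to which it maps the atoms.

**Lemma C.1.** *Let $n=(p,U,\alpha)$ be a node.*

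1. *Two members of $E_\rho(n)$ that agree on $X\subseteq\mathsf{vars}(p)$ agree on $\mathrm{cl}(X)\cap\mathsf{vars}(p)$.*
2. *Let $H\in p$, and let the repair $\rho'$ arise from $\rho$ by replacing a fact $f$ of $H$'s relation by $f'$. If a member of $E_\rho(n)$ uses $f$, then every member of $E_{\rho'}(n)$ agrees outside $A(H)$ with a member of $E_\rho(n)$.*

*Proof.* Extend all valuations to $\mathsf{vars}(q)$ by the same fixed values. By Lemma 4.1(1), they then agree on every atom outside $p$. Two members of $E_\rho(n)$ thus jointly satisfy $\mathcal K(q)$, which proves (1).

For (2), let $\mu\in E_\rho(n)$ use $f$, and let $\nu\in E_{\rho'}(n)$. If $\nu$ does not use $f'$, it belongs to $E_\rho(n)$. Otherwise $\mu$ and $\nu$ agree on $\mathsf{Key}(H)$ and jointly satisfy $\mathcal K(q\setminus\{H\})$, so they agree on $H^+$. Let $\eta$ equal $\mu$ on $A(H)$ and $\nu$ elsewhere. By Lemma A.1(1), $\eta$ agrees with $\mu$ on $H$ and on the atoms attacked by $H$. It agrees with $\nu$ on all other atoms. Hence $\eta\in E_\rho(n)$. ∎

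*Proof of Lemma 4.2.* For (1), let $\sigma$ select the facts of $\rho$.

For (2), call a node *reached* if it is accessible from $n$ when only the selected child is followed at each choice node.

*The selections at reached nodes are consistent.* We show, by induction on depth, that distinct reached nodes of a choice state $s$ have distinct blocks. By the induction hypothesis and self-join-freeness, some repair $\tau$ contains all facts selected at reached nodes of the states above $s$.

Let $n'$ be a reached node of $s$. It is certain, so $E_\tau(n')$ has a member. This member extends upward, along the path from $n$, to a member of $E_\tau(n)$. At a product node we use the certainty of the sibling, and at a choice node we use the selected fact, which lies in $\tau$.

Thus the valuations of any two reached nodes of $s$ extend to members of $E_\tau(n)$. If the nodes have the same block, these members agree on the key of the atom picked at $s$. By Lemmas C.1(1) and 4.1(2), the nodes are equal. This completes the induction.

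Consequently, some repair $\rho_0$ contains all facts selected at reached nodes, and $\mathrm{Out}_\sigma(n)\subseteq E_{\rho_0}(n)$. Choose a repair $\rho$ for which $E_\rho(n)$ is inclusion-minimal subject to $E_\rho(n)\subseteq E_{\rho_0}(n)$. Let $\theta\in E_\rho(n)$.

*All nodes induced by $\theta$ are certain.* Let $(p',U')$ be a state below that of $n$, and let $n'=(p',U',\theta|_{U'})$. Suppose that $E_\tau(n')=\emptyset$ for some repair $\tau$. We may assume that $\tau$ equals $\rho$ outside the relations of $p'$. No member of $E_\tau(n)$ agrees with $\theta$ on $U'$.

While a member of $E_\tau(n)$ uses a fact outside $\rho$, replace that fact in $\tau$ by the fact of $\rho$ from the same block. The fact belongs to the relation of some $H\in p'$, and $A(H)\cap U'=\emptyset$ by Lemma 4.1(1). So, by Lemma C.1(2), it remains true that no member of $E_\tau(n)$ agrees with $\theta$ on $U'$. The process terminates with $E_\tau(n)\subseteq E_\rho(n)\setminus\{\theta\}$, contradicting minimality.

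Finally, follow the nodes induced by $\theta$ downward from $n$. At a reached choice node with atom $F$, both $\theta(F)$ and the selected fact lie in $\rho_0$ and in the same block. They are therefore equal. Hence all these nodes are reached, and $\theta\in\mathrm{Out}_\sigma(n)$. ∎

## D Proof of Theorem 6.1

### D.1 Levels and Candidate Multisets

The states in which $r$ is open form a path from the root, called the *spine*. For a certain node $n$ off the spine, define $\kappa(n)$ recursively. It is $1$ at a leaf, and the sum, product or minimum of the children's values at a sum, product or choice node, respectively.

A strategy is *reduced* if it selects a child of least $\kappa$ at every choice node off the spine. It then has $|\mathrm{Out}_\sigma(n)|=\kappa(n)$ at all nodes off the spine, and no strategy has less. Selections off the spine affect the bags on the spine only through these cardinalities. Making a strategy reduced can therefore only remove elements from its bags. In particular, (2) can be restricted to reduced strategies.

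Let $(p_1,U_1),\dots,(p_m,U_m)$ be the choice states on the spine, from the root down. Let $F_j$ be the atom picked at the $j$-th of them, and put $C_j=\mathrm{cl}(F_j)$. We arrange nodes in *levels*:

- Level $0$ has one extra node $n_0$. It has a single option, whose child is the root, and its bag is that of the root.
- For $1\le j\le m$, level $j$ has the certain nodes of $(p_j,U_j)$. The options of a node are the facts of its block.
- Level $m+1$ has the numbers $a$ that occur in $\mathbf{db}$, with $\mathrm{bag}_\sigma(a)=\{\!\{a\}\!\}$.

Let $f$ be an option of a node $n$ on level $j\le m$, and let $n'$ be on level $j+1$. A *link* from $(n,f)$ to $n'$ is a downward path that starts with the edge from $n$ to its $f$-child and follows the spine. If $j<m$, it ends in $n'$. If $j=m$, it ends with the edge on which $r$ receives the value $n'$.

The weight of a link is the product of $\kappa$ over the off-spine children of the spine product nodes on it. If $j=m$, this is further multiplied by $\kappa$ of its last node. Let $w(n,f,n')$ be the total weight of the links from $(n,f)$ to $n'$. Unfolding the definition of outputs gives, for every reduced $\sigma$,

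$$\mathrm{bag}_\sigma(n)=\biguplus_{n'}w(n,\sigma(n),n')\,\mathrm{bag}_\sigma(n').\tag{3}$$

We now define sets of *candidates*. On level $m+1$, the set $\mathcal S(a)$ contains only $\{\!\{a\}\!\}$. On the other levels,

$$\mathcal S(n)=\bigcup_f\Big\{\biguplus_{n'}w(n,f,n')\,X_{n'}\ \Big|\ X_{n'}\in\mathcal S(n')\text{ for all }n'\Big\}.\tag{4}$$

Certainty is first-order definable, and all recursions have a depth that depends only on $q$. By coding, $\kappa$, $w$ and $\mathcal S(n)$ are expressible, and hence so is $\min_{X\in\mathcal S(n_0)}\mathcal F(X)$. By (3), the bag of every reduced strategy is a candidate. It remains to show that some reduced strategy attains this minimum.

### D.2 Two Helping Lemmas

Let $\ell\le m$ be the largest index with $C_1\subseteq\dots\subseteq C_\ell$, where $\ell=0$ if $m=0$.

**Lemma D.1.** *Let $\ell<j\le m$. If $q$ has no tangle, then $p_j$ has no pivotal atom. If $q$ has no wide tangle, then $r\in C_j$.*

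*Proof.* For the first claim, call an atom *special* if it is pivotal. For the second, call $G$ special if $r\in A(G)\setminus\mathrm{cl}(G)$. In both cases, the hypothesis says that $T\rightsquigarrow G$ with $G$ special implies $\mathrm{cl}(T)\subseteq\mathrm{cl}(G)$. Then $T$ is also special, by Lemma A.1(2).

Suppose that $p_j$ has a special atom. Then each $p_i$ with $i\le j$ has one, and hence has a special top atom $T_i$. For $i>1$, the atom $T_i$ equals or is attacked by a top atom of $p_{i-1}$. Lemma 4.1(2) gives $C_{i-1}\subseteq C_i$. Thus $j\le\ell$, a contradiction. This proves the first claim.

For the second claim, some top atom of $p_j$ attacks the open variable $r$. That atom would be special if $r\notin C_j$. ∎

**Lemma D.2.** *Suppose that $p_k$ has no pivotal atom. There is a reduced strategy $\sigma^*$ such that $\mathrm{bag}_{\sigma^*}(n)$ is the $\preceq$-least member of $\mathcal S(n)$ for every node $n$ on a level $j\ge k$.*

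*Proof.* Let $n$ be on level $j$, where $k\le j\le m$. We first show that among the multisets of $r$-values of the sets $E_\rho(n)$, there is a $\preceq$-least one.

Let $P$ be the set of atoms of $p_j$ that attack $r$. It is nonempty. Each $H\in P$ equals or is attacked by a top atom $T$, which then also attacks $r$. Since $T$ is not pivotal, Lemmas A.1 and 4.1(2) give
$$\mathsf{vars}(H)\cup A(H)\subseteq A(T)\cup T^+\subseteq C_j.$$
In particular, $r\in C_j$. By Lemma C.1(1), all members of $E_\rho(n)$ agree on $C_j\cap\mathsf{vars}(p_j)$. So their multiset consists of $c(\rho)\ge1$ copies of one value $v(\rho)$.

Let $\rho$ and $\rho'$ differ in one block of an atom $H\in p_j$, where they contain $f$ and $f'$. If neither fact is used by the respective embeddings, then $E_\rho(n)=E_{\rho'}(n)$. Otherwise, by symmetry, assume that $f$ is used.

- If $H\notin P$, then $v(\rho)=v(\rho')$ by Lemma C.1(2).
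- If $H\in P$, then every member of $E_\rho(n)$ uses $f$. Hence every member of $E_{\rho'}(n)$ uses $f'$, because otherwise it would belong to $E_\rho(n)$. By Lemma C.1(2) in both directions, the two sets have the same restrictions outside $A(H)$. Within each set, all members agree on $A(H)$. So $c(\rho)=c(\rho')$.

Thus $v$ depends only on the relations of $P$, and $c$ only on the other relations. One repair minimizes both, and yields a least multiset $X^*$.

We now define $\sigma^*$ from level $m$ upward. Assume that it gives least candidates on level $j+1$. Let $Y_f$ be the bag of $n$ when $f$ is selected at $n$ and $\sigma^*$ is followed below. By (4), every candidate of $n$ is $\succeq$ some $Y_f$. By Lemma 4.2(2), $X^*\preceq Y_f$ for every $f$. By Lemma 4.2(1), $X^*$ contains the bag of a reduced strategy, which is a candidate. Hence $Y_{f^*}\preceq X^*$ for some $f^*$. Then $Y_{f^*}$ is the least candidate, and we put $\sigma^*(n)=f^*$. ∎

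### D.3 Removing Spurious Candidates

A *history* is a sequence $(n_0,\dots,n_j)$ of nodes on consecutive levels. A *plan* $\pi$ assigns to each history with $j\le m$ an option of its last node. The *weight* of a history is
$$\prod_{i<j}w\big(n_i,\pi(n_0,\dots,n_i),n_{i+1}\big).$$
In the *bag* of $\pi$, the multiplicity of a number $a$ is the total weight of the histories that end in $a$. By (4), the bags of plans are exactly the members of $\mathcal S(n_0)$.

A plan is *memoryless on level $j$* if its choices there depend only on the last node. A plan that is memoryless on all levels has the bag of a reduced strategy. Take a plan that minimizes $\mathcal F$. We make it memoryless without increasing its value.

**Levels $\ell+1,\dots,m$.** Under (i), replace the choices on these levels by those of $\sigma^*$, using Lemmas D.1 and D.2. The new bag is $\preceq$ the old one.

Under (ii) or (iii), treat the levels $j=m,m-1,\dots,\ell+1$ in turn. Fix a node $n$ on level $j$. The deeper levels are already memoryless, so each option $f$ of $n$ has a definite nonempty bag $Y_f$. The bag of the plan is
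$$Z\uplus\biguplus_f t_fY_f,$$
where $t_f$ is the total weight of the histories that end in $n$ and choose $f$, and $Z$ does not depend on these choices.

If $t_f$ and $t_{f'}$ are both positive, then by (1) we can move both groups of histories to $f$, or both to $f'$, without increasing $\mathcal F$. Under (ii), we have $r\in C_j$ by Lemma D.1. Each $Y_f$ is then uniform by Lemmas 4.2(2) and C.1(1), so weak exchange suffices. Repeat until at most one option has positive weight. Histories of weight zero can be changed freely, so the plan can now be made memoryless at $n$.

**Levels $1,\dots,\ell$.** Treat these in increasing order. Suppose that the plan is memoryless before level $j$, and let $\sigma$ be a reduced strategy that agrees with it there.

Consider two histories of positive weight that end in the same node of level $j$. Since outputs are nonempty, each history has a member of $\mathrm{Out}_\sigma(\mathrm{root})$ that extends the valuations of all its nodes. By Lemma 4.2(2), these two members are embeddings in one repair. They agree on $\mathsf{Key}(F_j)$, and hence on $C_j$. For $i\le j$ we have $U_i\subseteq C_i\subseteq C_j$, so the two histories are equal.

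Thus at most one history of positive weight ends in each node. Changing only histories of weight zero makes level $j$ memoryless. This proves Theorem 6.1. ∎

## E Proof of Theorem 6.2

If $\mathsf{Key}(F)\not\subseteq\mathrm{cl}(\emptyset)$, then the derivation of $\mathrm{cl}(\emptyset)$ does not use $F$, so $\mathrm{cl}(\emptyset)\subseteq F^+$. Such an atom cannot attack a pivotal atom, because all variables of a pivotal atom lie in $\mathrm{cl}(\emptyset)$.

The indices $j$ for which $p_j$ has a pivotal atom form an initial segment $1,\dots,k$, possibly empty. For each such $j$, some top atom equals or attacks a pivotal atom. Hence $U_j\subseteq C_j=\mathrm{cl}(\emptyset)$. By Lemma 4.2(2), all members of an output at the root agree on $\mathrm{cl}(\emptyset)$. A strategy therefore reaches only one node on each of these levels.

On the later levels, it is optimal to use $\sigma^*$ from Lemma D.2. There are polynomially many certain nodes, and every bag has at most $|\mathbf{db}|^{|q|}$ elements. So $\sigma^*$ can be computed bottom-up in polynomial time by comparing explicit bags. Then try the at most $|\mathbf{db}|^k$ sequences of selections on the first $k$ levels, and return the least value of $\mathcal F$. ∎

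## F Proof of Lemma 7.2

Let $Z,Y_0,Y_1,a,b$ violate (1). Put $m=a+b$ and $c=\mathcal F(Z\uplus aY_0\uplus bY_1)$. Let $\Sigma$ be the set of numbers in these multisets, and identify multisets over $\Sigma$ with their multiplicity vectors.

The rule $\mathcal F(X/k)=\mathcal F(X)/k^d$ extends $\mathcal F$ to all nonzero non-negative rational vectors. The extension is well defined, homogeneous, and nondecreasing in each coordinate. Define
$$K=\{s\in\mathbb Q_{>0}^2\mid\mathcal F(Z+s_0Y_0+s_1Y_1)\le c\}.$$
We will find a long arithmetic progression that meets $K$ in exactly one point.

Choose a rational $\delta\in(0,1)$ with $(1-\delta)^d\mathcal F(Z+mY_i)>c$ for $i=0,1$. If $s_i\ge(1-\delta)m$, then $Z+s_0Y_0+s_1Y_1\ge(1-\delta)(Z+mY_i)$, so $s\notin K$. Hence $K\subseteq[0,(1-\delta)m]^2$.

Put $\varepsilon=\delta/(2m)$, and let $p$ maximize
$$\psi(s)=s_0+s_1+\varepsilon(s_0^2+s_1^2)$$
over the closure of $K$ in $\mathbb R^2$. Since $(a,b)\in K$, we have $\psi(p)>m$. The quadratic term is at most $\delta m$, so $p_0+p_1>(1-\delta)m$. It follows that $p_0,p_1>0$.

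Every positive rational point that is strictly below $p$ in both coordinates lies below a point of $K$, and hence belongs to $K$. No point with $\psi(s)>\psi(p)$ belongs to $K$.

Let $u=(-u_0,u_1)$, with $u_0,u_1>0$, be a unit vector orthogonal to the gradient of $\psi$ at $p$. Put $h=\min(p_0,p_1)/(2N)$. For integers $x$ with $|x|\le N$, both coordinates of $p+xhu$ are at least $\min(p_0,p_1)/2$, and
$$\psi(p+xhu)=\psi(p)+\varepsilon x^2h^2.$$

We round these points to a grid. For a positive integer $k$, put
$$p_i'=\frac{\lceil kp_i\rceil-1}{k},\qquad\lambda_i=\frac{\lceil khu_i\rceil}{k},\qquad s(x)=p'+x(-\lambda_0,\lambda_1).$$
Each coordinate of $s(x)$ is within $(N+1)/k$ of that of $p+xhu$. The function $\psi$ is Lipschitz on bounded sets, and $\varepsilon h^2$ is a constant multiple of $N^{-2}$. So there is an integer $c_1$, independent of $N$, such that for $k=c_1N^3$ all points $s(x)$ are positive and $\psi(s(x))>\psi(p)$ for $x\ne0$. Thus $s(0)\in K$, while $s(x)\notin K$ for $0<|x|\le N$.

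Finally, let $Y_i'=k\lambda_iY_i$ and
$$Z'=kZ+k\big(p_0'-(N-t^*)\lambda_0\big)Y_0+k\big(p_1'-t^*\lambda_1\big)Y_1.$$
All coefficients are positive integers of size $O(N^3)$. For $0\le t\le N$ and $s=s(t-t^*)$,
$$Z'+(N-t)Y_0'+tY_1'=k\,(Z+s_0Y_0+s_1Y_1).$$
The value of $\mathcal F$ on this multiset is at most $k^dc$ exactly when $t=t^*$. So $(Z',Y_0',Y_1')$ is an $(N,t^*)$-valley. If $Y_0,Y_1$ are uniform, so are $Y_0',Y_1'$. ∎

## G Proof of Lemma 7.4

For a set $D=\mathrm{cl}(D)$ of variables, a *$D$-component* is a connected component of the adjacency graph on $\mathsf{vars}(q)\setminus D$. An atom that meets a $D$-component has a key variable in it. Otherwise its key, and hence all its variables, would lie in $D$.

Let $(F,G)$ be the tangle, and put $C=\mathrm{cl}(G)$. We use four coordinates: a client $i$, a server $j$, an offer $o$, and a position $e$ within an offer. Each coordinate $c$ is assigned a set $V_c$ of variables:

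- $V_i$ is the $C$-component that contains $\mathsf{Key}(F)\setminus C$;
- $V_j=A(F)$ and $V_o=A(G)$;
- $V_e$ is a $C$-component that meets $A(G)$, chosen to contain $r$ if the tangle is wide.

The set $V_e$ exists because $G$ is pivotal. Since $G^+\subseteq C$, and by Lemma A.1(2), we have $V_e\subseteq V_o\subseteq V_j$.

Call a variable *structural* if it occurs in a key or in two atoms. The sets have the following properties.

**(P1)** An atom that meets $V_c$ has a key variable in $V_c$, except for $F$ when $c=j$ and for $G$ when $c=o$. This follows from Lemma A.1(1) and the observation on components.

**(P2)** Among the four sets, $F$ meets exactly $V_i$ and $V_j$, and its key meets only $V_i$. The atom $G$ meets exactly $V_j$ and $V_o$, and its key meets only $V_j$. Here we use $G\not\rightsquigarrow F$ and $\mathsf{vars}(G)\subseteq C$.

**(P3)** The atoms that meet $V_c$ are connected through shared variables of $V_c$, and each of them has a structural variable in $V_c$. The first assertion holds because $V_c$ is connected. The second follows from (P1), apart from its two exceptions. In those cases at least two atoms meet $V_c$, so connectivity supplies a shared variable.

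Let $\Omega$ contain all $\omega=(i,j,o,e)$ such that $j$ is admissible for $i$, $o$ indexes an offer of $j$, and $1\le e\le|Y_{j,o}|$. Define a valuation $\theta_\omega$ as follows.

- A non-numerical variable $v$ receives a fresh non-numerical constant that encodes $v$ and the coordinates $\omega_c$ with $v\in V_c$.
- The variable $r$ receives the $e$-th element of $Y_{j,o}$.
- Every other numerical variable receives $0$.

Let $\mathbf{db}=\bigcup_{\omega\in\Omega}\theta_\omega(q)$.

The value $\theta_\omega(v)$ depends only on the coordinates $c$ with $v\in V_c$. For $r$, this holds because $r\in V_o\subseteq V_j$, and either $r\in V_e$ or the offers are uniform. Since $q$ is plain, structural variables are non-numerical, so their values also determine those coordinates. By (P3), the fact $\theta_\omega(H)$ determines, and is determined by, the coordinates $c$ such that $H$ meets $V_c$.

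*Embeddings.* An embedding $\mu$ of $q$ in $\mathbf{db}$ maps each atom $H$ to $\theta_{\omega^H}(H)$ for some $\omega^H\in\Omega$. By (P3), all atoms that meet $V_c$ have the same coordinate $\omega^H_c$. Call it $\omega_c$. The resulting tuple $\omega$ belongs to $\Omega$, because $F$ meets $V_i$ and $V_j$, and an atom that meets $V_e$ also meets $V_o$ and $V_j$. Thus $\mu=\theta_\omega$. Distinct tuples give distinct embeddings.

*Repairs.* By (P1), all relations other than those of $F$ and $G$ are consistent. By (P2), the blocks of $F$ correspond to the clients, with one fact per admissible server. The blocks of $G$ correspond to the servers admitted by some client, with one fact per offer. So repairs correspond to outcomes, apart from servers that no client admits. The embeddings in a repair are exactly the $\theta_{(i,j(i),o(j(i)),e)}$, and their $r$-values form the multiset of the outcome. ∎

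## H Indistinguishability of the Cycle Instances

Let $\mathbf{db}_1$ and $\mathbf{db}_2$ be the instances in the proof of Theorem 7.5, built from one cycle of length $2k$ and from two cycles of length $k$. The *rank* of an expression is the largest number of variables bound along a branch of its syntax tree.

**Lemma H.1.** *Let a closed term or sentence have rank $h_0$, and let $k>2^{h_0}$. If the fresh constants of the construction are chosen outside the expression, then it has the same value on $\mathbf{db}_1$ and $\mathbf{db}_2$.*

*Proof.* Put both graphs on one vertex set, orient the cycles, and write $u+t$ for the vertex $t$ steps after $u$. Associate each edge client with its tail, and each vertex client with its vertex.

A constant that encodes one of these clients is *located* at the client's vertex. A constant that encodes a vertex server but no client is located at that vertex. All other constants, including all numbers, are *fixed*.

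A located constant is determined by its location and a *label*, which records its remaining information relative to that location. The same labels occur at every vertex in both instances, so we identify located constants with pairs of a vertex and a label. Both instances then arise from one list of fact patterns, instantiated at every vertex $u$. Each pattern mentions only fixed constants and constants located at $u$ or $u+1$.

Call valuations $\nu$ for $\mathbf{db}_1$ and $\nu'$ for $\mathbf{db}_2$ *$h$-similar* if both of the following hold.

- Each variable $x$ receives the same fixed constant, or two located constants with the same label, at locations $u_x$ and $u'_x$.
- For located $x,y$ and $|t|\le2^h$, we have $u_x+t=u_y$ in the first graph exactly when $u'_x+t=u'_y$ in the second.

Valuations that are $0$-similar satisfy the same relational atoms and the same equalities between variables and fixed constants.

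Suppose that $\nu,\nu'$ are $(h+1)$-similar, where $h<h_0$. The map $u_x+t\mapsto u'_x+t$, for $|t|\le2^h$, is well defined and injective. Extend it to a bijection of the vertex set. Lift it to a bijection $\pi$ of the domain that preserves labels and is the identity on fixed constants.

For every constant $a$, the valuations $\nu[z\mapsto a]$ and $\nu'[z\mapsto\pi(a)]$ are $h$-similar. This is clear if $a$ is fixed. If $a$ is located within distance $2^h$ of an old location, it follows from $(h+1)$-similarity. Otherwise both new locations are farther than $2^h$ from all old ones. The condition for $x=y=z$ holds because $k>2^h$.

By induction on expressions, $h$-similar valuations give the same value to every formula and term of rank at most $h$. For a quantifier, use $\pi$. For an aggregate that binds several variables, iterate the construction. This gives a bijection between the satisfying tuples that preserves all numbers, so the two aggregated multisets are equal. Since the empty valuations are $h_0$-similar, the lemma follows. ∎

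## I Proof of Theorem 7.6

We reduce from the following problem. Given positive integers $a_1,\dots,a_n$ in unary, with sum $kB$, can they be divided into $k$ groups of sum $B$ each? It is NP-hard because it contains the strongly NP-hard problem 3-PARTITION [8]. Put $D_o=B(1+2+\dots+o)$ for $1\le o\le k$.

Use the construction of Appendix G without the coordinate $i$ and the atom $F$. Keep $V_o=A(G)$, and let $V_e$ be a $\mathrm{cl}(G)$-component that meets $A(G)$. Let $V_j$ be the $\mathrm{cl}(\emptyset)$-component that contains $\mathsf{Key}(G)\setminus\mathrm{cl}(\emptyset)$. Since $\mathrm{cl}(\emptyset)\subseteq G^+$, we again have $V_e\subseteq V_o\subseteq V_j$. Properties (P1)–(P3) hold with the references to $F$ and $i$ removed.

Let $\Omega$ contain the triples $(j,o,e)$ with $1\le j\le n$, $1\le o\le k$ and $1\le e\le o\,a_j$. Give each variable other than $r$ a natural number that injectively encodes its coordinates. Give $r$ the value $1/(D_o+\epsilon)$, where $\epsilon\in[0,1)$ is a multiple of $1/|\Omega|$ that injectively encodes the coordinates of $r$.

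Every variable now determines its coordinates, so the analysis of Appendix G applies without plainness. A repair picks one option $o(j)$ for each $j$, and its embeddings are the $\theta_{(j,o(j),e)}$. The construction takes polynomial time.

For a repair, put
$$s_o=\sum_{j:\,o(j)=o}a_j,\qquad P_o=\sum_{l\le o}l\,s_l.$$
Consider a value $1/(D_o+\epsilon)$ in the repair's multiset. At most $P_o$ elements are at least as large, with equality for the smallest value of option $o$. Counts are integers and $\epsilon<1$. Hence REV is at most $1$ exactly when $P_o\le D_o$ for every option that is used. If $o$ is not used, then $P_o=P_{o-1}$, where $P_0=0$. So the condition is equivalent to $P_o\le D_o$ for all $o$.

If $s_o=B$ for all $o$, these inequalities hold. Conversely, summation by parts gives
$$kB=\sum_{o=1}^ks_o=\sum_{o=1}^{k-1}\Big(\frac1o-\frac1{o+1}\Big)P_o+\frac{P_k}{k}.$$
The right side also equals $kB$ when each $P_o$ is replaced by $D_o$. All its coefficients are positive. So $P_o\le D_o$ for all $o$ forces $P_o=D_o$ for all $o$, and hence $s_o=B$ for all $o$.

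Thus the glb is at most $1$ if and only if the required division exists. ∎
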